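# Stochastic Optimization for Spectral Risk Measures without Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known linear rates for stochastic spectral risk minimization either smooth the objective or assume that no two losses tie at the minimizer. We remove both requirements, for every spectrum, including the superquantile. We introduce the *crowding number* Γ, which counts near-ties at the minimizer across all scales. Our algorithm minimizes the exact spectral risk at the cost, up to logarithms, of smooth empirical risk minimization on $n+\Gamma^2$ examples. We prove that noise in the data keeps Γ small. For bounded spectra, its expectation is independent of the dimension and logarithmic in $n$.

## 1 Introduction

Consider regularized empirical risk minimization (ERM),
$$\min_{w\in\mathbb R^d}\ \frac1n\sum_{i=1}^n\ell_i(w)+\frac\mu2\|w\|^2,$$
with convex, $L$-smooth losses. Variance reduction solves it to accuracy $\varepsilon$ with $O((n+\sqrt{n\kappa})\log(1/\varepsilon))$ gradient evaluations, where $\kappa=1+L/\mu$. This rate is essentially optimal (Allen-Zhu, 2017; Woodworth and Srebro, 2016).

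Mehta et al. (2023) sought comparable guarantees for the *spectral risk*, or *$L$-risk*,
$$F(w)=\sum_{k=1}^n\sigma_k\,\ell_{(k)}(w)+\frac\mu2\|w\|^2. \tag{1}$$
Here $\ell_{(1)}\le\dots\le\ell_{(n)}$ are the sorted losses, and the *spectrum* $0\le\sigma_1\le\dots\le\sigma_n$ sums to one. Sorting makes $F$ non-smooth, and their linear rate for the LSVRG algorithm concerns a heavily smoothed surrogate.

Their experiments suggest that more is true. Without smoothing, LSVRG converged linearly for continuous spectra as the order of the losses settled, though not for the superquantile. They proposed that ties may simply be absent at the minimizer. The question remains whether (1) itself is typically as easy as ERM.

We show that it is, once $n$ is large relative to a noise condition number. In Section 2 we prove that ties can be overwhelmingly likely, but that few ties or near-ties matter at any scale. In Section 3 we give an algorithm that pays for them only through an additive increase in the sample size. Section 4 discusses limitations, and the appendix contains complete proofs.

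**Related work.** Prospect (Mehta et al., 2024a) and Drago (Mehta et al., 2024b) converge linearly for any positive amount of smoothing, at rates that degrade as the smoothing vanishes. Prospect covers (1) when the optimal losses are distinct, with a rate that depends on their gaps. SOREL (Ge and Jiang, 2024) handles (1) in general, using $\tilde O(n/\sqrt\varepsilon)$ gradient evaluations. The augmented Lagrangian method of Xiao et al. (2026) has a local linear rate under an error bound.

Full-batch accelerated prox-linear methods (Nesterov, 2018, Sec. 2.3) use $O(n\sqrt\kappa\log(1/\varepsilon))$ evaluations, but every step solves a non-smooth problem involving all $n$ losses. For the maximum loss, the lower bound of Carmon et al. (2021) excludes the ERM rate in the worst case.

Our viewpoint is that of smoothed analysis (Spielman and Teng, 2004). Anagnostides and Sandholm (2024) obtain smoothed linear rates for matrix games, with iteration counts polynomial in both dimensions. Shalev-Shwartz and Zhang (2013) and Shen et al. (2023) exploit the scarcity of data near the kink of a separable loss. The closest algorithmic ancestor is the preprocessing of Portnoy and Koenker (1997) for quantile regression, which aggregates residuals of known sign. A general spectrum has a kink between every two consecutive ranks, so screening of this kind may remove nothing.

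## 2 Crowding of Spectral Risk Measures

**Notation.** It is convenient to separate each loss from the score by which it is sorted.

**Assumption A.** Each loss is $L$-smooth and has the form $\ell_i=\phi\circ r_i$. The *score* $r_i$ is convex and $G$-Lipschitz. The known function $\phi:\mathbb R\to\mathbb R$ is convex and differentiable, with $0\le\phi'\le1$. An oracle call at $(i,w)$ returns $r_i(w)$ and $\nabla\ell_i(w)$.

The choice $\phi(z)=z$ gives the setting of Mehta et al. (2023). Let $w^*$ minimize $F$, and put
$$\beta=G^2/\mu,\qquad \Delta_k=\sigma_{k+1}-\sigma_k.$$
Then $\|w^*\|\le G/\mu$, $F(0)-F(w^*)\le\beta/2$, and $\|\nabla\ell_i(w)\|\le G\phi'(r_i(w))$. The notation $\tilde O$ hides logarithmic factors in the problem parameters, $1/\varepsilon$ and $1/\delta$.

**Crowding number.** Fix $w$ and a scale $t>0$, and let $z_i=r_i(w)$. The scores within distance $t$ of $z_i$ occupy the ranks from
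$$k_i^-=1+\#\{j:z_j<z_i-t\}\qquad\text{to}\qquad k_i^+=\#\{j:z_j\le z_i+t\}.$$
Define
$$\omega_i(w,t)=(\sigma_{k_i^+}-\sigma_{k_i^-})\,\phi'(z_i+t),\qquad \Gamma(w,t)=\sum_{i=1}^n\min\Big\{1,\frac{\beta\,\omega_i(w,t)}t\Big\}.$$
The *crowding number* is $\Gamma=\sup_{t>0}\Gamma(w^*,t)$.

The quantity $\omega_i$ measures how uncertain the weight of example $i$ is when the scores are known to precision $t$. Because of the truncation, even an exact tie costs at most one unit per example. We always have $\Gamma\le n$, and $\Gamma=0$ for ERM.

**Noisy data.** Given a density bound $\rho$, define the *noise condition number*
$$\gamma=n\sigma_n\,\rho\,G^2/\mu.$$
For superquantile, extremile and exponential spectra with fixed parameters, $n\sigma_n$ is bounded independently of $n$.

**Theorem 1.** *Let $\psi_1,\dots,\psi_n$ be arbitrary fixed $G$-Lipschitz functions, and let $\xi_1,\dots,\xi_n$ be independent with densities at most $\rho$. Suppose that either*

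- *(additive noise) $r_i=\psi_i+\xi_i$ with every $\psi_i$ convex, or*
- *(label noise) $r_i=|\psi_i+\xi_i|$ with every $\psi_i$ affine.*

*Then, for every spectrum and in every dimension,*
$$\mathbb E\,\Gamma(w^*,t)\le72\gamma\quad\text{for each }t>0,\qquad \mathbb E\,\Gamma\le216\,\gamma\,\big(1+\log_+(n/\gamma)\big).$$

*Proof sketch.* The difficulty is that $w^*$ depends on the noise and is attracted to ties. The optimal value is a convex function of $\xi_i$, whose slope varies by at most $2\sigma_n$ in total. Move $\xi_i$ by $\pm3t$. Either the minimizer moves appreciably, or example $i$ passes its neighbors. Both outcomes use up slope, so crowding is rare along the $\xi_i$ axis. A maximal inequality handles all scales at once. See Appendix A.1. ∎

Varying one coordinate of a value function is the idea behind isolation lemmas (Mulmuley et al., 1987; Beier and Vöcking, 2006).

The theorem covers regression with any bounded design and noisy responses:

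- **Rank and quantile regression.** With $\phi(z)=z$ and $r_i=y_i-\langle x_i-\bar x,w\rangle$, problem (1) is ridge-regularized rank regression (Jaeckel, 1972). The superquantile spectrum gives quantile regression with an intercept.
- **Huber loss.** For threshold $c$, take $r_i=c|y_i-\langle x_i,w\rangle|$ and $\phi(z)=\mathrm{Huber}_c(z_+/c)$.
- **Squared loss.** If $|y_i|\le Y$ and $\|x_i\|\le X$, it agrees on $\{F\le F(0)\}$ with the Huber loss for $c=Y(1+X/\sqrt\mu)$.

General independent data, such as logistic regression with random features, can be handled at the price of a dependence on $d$.

**Theorem 2.** *Let the random functions $r_1,\dots,r_n$ be independent. Suppose that $r_i(w)$ has density at most $\rho$ for every $i$ and every $w$ in a fixed set $\mathcal W$. Put $D=d\log(2+n+\gamma)+\log(1/\delta)$. Then, for an absolute constant $C$,*
$$\mathbb P\big[w^*\in\mathcal W\ \text{ and }\ \Gamma>CD(\gamma+D)\big]\le\delta.$$

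**Ties do occur.** Continuous data do not justify a no-ties assumption, and Theorem 1 is sharp up to its logarithm.

**Proposition 3.** *Let $d=n$ and $\ell_i(w)=r_i(w)=Gw_i+\xi_i$, with the $\xi_i$ independent and uniform on $[0,1/\rho]$. Put $\gamma_0=\gamma(1-\sigma_1/\sigma_n)$. Then $\Gamma\ge\gamma_0/(1+\gamma/n)$. Moreover, with probability at least $1-e^{-\gamma_0}$, there is no permutation $\pi$ for which $w^*$ minimizes $\sum_i\sigma_{\pi(i)}\ell_i+\frac\mu2\|\cdot\|^2$.*

On this event the optimal losses tie. Also, $w^*$ is not a fixed point of the sort-and-reweight map that unsmoothed LSVRG approximates.

## 3 Stochastic Optimization Algorithm

Our algorithm, windowed SVRG (WSVRG), sorts at a checkpoint, as LSVRG does. It then freezes only the comparisons that cannot change nearby.

**Window decomposition.** Suppose that $F(\bar w)-F(w^*)\le\bar\varepsilon$. Put $R=\sqrt{2\bar\varepsilon/\mu}$ and $t=GR$, and let $B$ be the closed ball of radius $R$ about $\bar w$. Then $w^*\in B$, and on $B$ every score stays within $t$ of its value at $\bar w$. Relabel the examples so that these values satisfy $z_1\le\dots\le z_n$.

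Call $k<n$ an *open cut* if $z_{k+1}-z_k\le2t$. For $b\in\mathbb Z$, let $C_b$ be the set of open cuts with $z_k\in[bt,(b+1)t)$. When $C_b\ne\emptyset$, define the *window*
$$W_b=\{i:(b-2)t\le z_i\le(b+3)t\},$$
with size $M_b$ and largest index $e_b$. Let $\mathrm{Top}_j$ denote the sum of the $j$ largest entries. Lemma 7 gives weights $a_i\ge0$ such that, on $B$,
$$\sum_k\sigma_k\ell_{(k)}=f+\sum_bh_b,\qquad f=\sum_ia_i\ell_i,\qquad h_b=\sum_{k\in C_b}\Delta_k\,\mathrm{Top}_{e_b-k}\big((\ell_i)_{i\in W_b}\big). \tag{2}$$
Set
$$c_b=\phi'((b+4)t)\sum_{k\in C_b}\Delta_k,\qquad \hat\Gamma=1+\sum_bM_b\min\{1,\beta c_b/t\}.$$
A window is *heavy* if $\beta c_b>t$, and *light* otherwise. Let $H$ and $\Psi$ be the sums of $h_b$ over the heavy and light windows, respectively. Each part of the objective is easy for a different reason:

- $f$ is a smooth finite sum.
- $H$ involves at most $\hat\Gamma$ losses.
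- $\Psi$ may involve all the losses, but its Lipschitz constant on $B$ is at most $\mu R\hat\Gamma$, which shrinks with the radius.

**WSVRG algorithm.** We combine loopless accelerated variance reduction for $f$ (Allen-Zhu, 2017; Kovalev et al., 2020), prox-linear steps for $H$, and gradient sliding for $\Psi$ (Lan, 2016). Subgradients of $\Psi$ are estimated from minibatches drawn *within one window*. The estimator $\hat g$, defined in Appendix B.2, uses multilevel Monte Carlo (Blanchet and Glynn, 2015; Levy et al., 2020).

> **Algorithm 1 (WSVRG).** Start from $\bar w=0$ and $\bar\varepsilon=\beta/2$. Repeat $S=\lceil\log_2(\beta/\varepsilon)\rceil$ times:
>
> 1. Sort the scores at $\bar w$ and form (2).
> 2. Perform $\lceil4\log(2S/\delta)\rceil$ independent runs of Algorithm 2. Abandon any run that would exceed four times the oracle budget (8).
> 3. Replace $\bar w$ by the point of smallest $F$ among $\bar w$ and the outputs. Halve $\bar\varepsilon$.

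> **Algorithm 2 (one run).** Set $A=\sum_ia_i$ and
> $$\theta=\tfrac1{4\sqrt\kappa},\quad \eta=\tfrac\theta\mu,\quad m=\lceil\sqrt n\rceil,\quad p=\tfrac1{2m},$$
> $$T=\lceil40/\theta\rceil,\quad J=\lceil2\log_2(112\hat\Gamma)\rceil,\quad K=\lceil10^4J\theta\hat\Gamma^2\rceil.$$
> Initialize $u_0=y_0=\tilde w_0=v=\bar w$. For $s=0,\dots,T-1$:
>
> 1. Set $x_s=\theta u_s+(1-\theta-p)y_s+p\tilde w_s$.
> 2. Draw $i_1,\dots,i_m$ independently from $a/A$, and set $g_s=\nabla f(\tilde w_s)+\frac Am\sum_j\big(\nabla\ell_{i_j}(x_s)-\nabla\ell_{i_j}(\tilde w_s)\big)$. If $A=0$, set $g_s=0$.
> 3. Let $H_s$ be $H$ with each loss replaced by its tangent at $x_s$. Put $\chi_s=\langle g_s,\cdot\rangle+H_s+\frac\mu2\|\cdot\|^2+\frac1{2\eta}\|\cdot-u_s\|^2$.
> 4. Repeat $K$ times:
> $$v\leftarrow\arg\min_{v'\in B}\Big\{\chi_s(v')+\langle\hat g(v),v'\rangle+\tfrac K{2\eta}\|v'-v\|^2\Big\},$$
> solved to additive error $\zeta=2^{-16}\bar\varepsilon\theta/(K+1)$. Let $u_{s+1}$ be the average of the $K$ new points.
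> 5. Set $y_{s+1}=\theta u_{s+1}+(1-\theta-p)y_s+p\tilde w_s$.
> 6. With probability $p+\theta/2$, set $\tilde w_{s+1}=y_s$ and recompute $\nabla f$ there. Otherwise set $\tilde w_{s+1}=\tilde w_s$.
>
> Return $\frac1{2T}\sum_{s<T}(y_s+\tilde w_s)$.

**WSVRG analysis.** The following guarantee holds for every instance. The algorithm needs to know neither $\Gamma$ nor the noise model.

**Theorem 4.** *Under Assumption A, let $0<\varepsilon<\beta$, $0<\delta<1$, and*
$$N=n+\Gamma^2\log^2(2+\Gamma).$$
*With probability at least $1-\delta$, WSVRG returns $\hat w$ with $F(\hat w)-F(w^*)\le\varepsilon$ after*
$$O\Big(\big(N+\sqrt{N\kappa}\big)\,S\log(2S/\delta)\Big),\qquad S=\lceil\log_2(\beta/\varepsilon)\rceil,$$
*oracle calls. On the same event it uses $\tilde O\big(d(N'+\sqrt{N'\kappa})\big)$ arithmetic operations, where $N'=n+\Gamma^6$.*

*Proof sketch.* The windows at any valid checkpoint satisfy $\hat\Gamma\le1+42\Gamma$. Halving the suboptimality requires accuracy of order $\mu R^2$ on a ball of radius $R$. Since $\Psi$ is $\mu R\hat\Gamma$-Lipschitz, about $\hat\Gamma^2$ stochastic subgradients suffice, however small $R$ is. The minibatch bias also scales as $R^2$, because a window is both light and narrow. See Appendices B and C. ∎

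Markov's inequality and Section 2 give the following consequence.

**Corollary 5.** *Under Assumption A and either noise model of Theorem 1, with probability at least $1-2\delta$, WSVRG minimizes the unsmoothed risk (1) to accuracy $\varepsilon$ with*
$$\tilde O\big(n+\sqrt{n\kappa}+(\gamma/\delta)^2+(\gamma/\delta)\sqrt\kappa\big)$$
*oracle calls. In the setting of Theorem 2, the same bound holds with $d(\gamma+d)$ in place of $\gamma/\delta$, with probability at least $1-2\delta-\mathbb P[w^*\notin\mathcal W]$.*

In the first case, fix $G$, $\rho$, $\delta$ and a bounded spectrum. The bound is then the ERM rate $\tilde O(n+\sqrt{n\kappa})$ whenever $\mu\gtrsim n^{-1/2}$. This range includes the usual statistical choice of $\mu$ for Lipschitz losses.

**Time complexity.** When $n\ge\Gamma^6$, the total time is $\tilde O(d(n+\sqrt{n\kappa}))$, as for ERM. Such a bound should not be expected on every instance, for any non-uniform spectrum. Consider the $2d$ losses $\pm(\langle x_j,w\rangle-y_j)$. Their spectral risk vanishes at a solution of $Xw=y$, and is always at least $(\sigma_n-\sigma_1)\|Xw-y\|_\infty$. Since $\kappa=1$, taking $\mu$ tiny would solve dense linear systems in $\tilde O(d^2)$ operations.

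## 4 Discussion

On noisy data, the non-smoothness of a spectral risk costs only an additive increase in the sample size. This holds even when the spectrum is discontinuous and the optimal losses tie.

Several questions remain. We have not shown that the term $\Gamma^2$ is necessary. For very weak regularization, such as $\mu=1/n$, our bound does not reach the ERM rate. The dimension-free guarantee depends polynomially on $1/\delta$. Finally, the constants were chosen for ease of verification, and we make no empirical claims.

# Appendix

Appendix A proves the results of Section 2. Appendix B establishes the decomposition and constructs the estimator. Appendix C proves Theorem 4.

## A Bounds on the Crowding Number

### A.1 Proof of Theorem 1

Fix $i$ and condition on $(\xi_j)_{j\ne i}$. Write $F(w,x)$ for the objective when $\xi_i=x$, with minimizer $w(x)$ and minimum $V(x)$.

The function $F(w,x)-\frac\mu2\|w\|^2$ is jointly convex, and it is $\sigma_n$-Lipschitz in $x$. Hence $V$ is convex and $\sigma_n$-Lipschitz. Its second derivative is therefore a nonnegative measure $\mathfrak m$ of total mass at most $2\sigma_n$.

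**Lemma 6.** *For all $x$ and all $t>0$,*
$$\min\Big\{1,\frac{\beta\,\omega_i(w(x),t)}t\Big\}\le\frac{6\beta}t\,\mathfrak m([x-3t,x+3t]).$$

*Proof.* Let $Q=\mathfrak m([x-3t,x+3t])$. The claim is trivial unless $Q<t/(6\beta)$. In that case we show that $Q\ge\omega_i$.

*The minimizer barely moves.* Let $\alpha\in\partial V(x)$. Since $F(w,x')\ge V(x')\ge V(x)+\alpha(x'-x)$, the pair $(0,\alpha)$ is a subgradient of $F$ at $(w(x),x)$. Joint convexity of $F-\frac\mu2\|w\|^2$ strengthens this to
$$F(w,x')\ge V(x)+\alpha(x'-x)+\tfrac\mu2\|w-w(x)\|^2.$$
Taking $x'=x\pm3t$ and $w=w(x')$ gives $\frac\mu2\|w(x')-w(x)\|^2\le3tQ$. Thus $G\|w(x')-w(x)\|<t$.

Let $z_j$ be the scores at $(w(x),x)$. In the label model we may assume that $\psi_i(w(x))+x\ge0$, because negating both $\psi_i$ and $x$ leaves $Q$ and $\omega_i$ unchanged. In both models, then, $z_i=\psi_i(w(x))+x$.

We use the following fact. With the other scores fixed, the risk as a function of score $i$ has derivative $\sigma_{\mathrm{rank}(i)}\phi'$, except at finitely many points.

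*Moving up.* At $x'=x+3t$ and $w'=w(x')$, score $i$ exceeds $z_i+2t$. The $k_i^+-1$ other examples with $z_j\le z_i+t$ have scores below $z_i+2t$. So, for small $h>0$,
$$V(x')-V(x'-h)\ge F(w',x')-F(w',x'-h)\ge h\,\sigma_{k_i^+}\phi'(z_i+t).$$

*Moving down.* At $x'=x-3t$ and $w'=w(x')$, we have $\psi_i(w')+x'<z_i-2t$. The $n-k_i^-$ other examples with $z_j\ge z_i-t$ have scores above $z_i-2t$. So, for small $h>0$,
$$V(x'+h)-V(x')\le F(w',x'+h)-F(w',x')\le h\,\sigma_{k_i^-}\phi'(z_i+t).$$
This also holds in the label model when $\psi_i(w')+x'<0$, since the middle expression is then nonpositive.

Subtracting the two one-sided derivatives gives $Q\ge\omega_i$. ∎

By Fubini's theorem, $\mathbb E\,\mathfrak m([\xi_i-3t,\xi_i+3t])\le6t\rho\cdot2\sigma_n$. Summing Lemma 6 over $i$ gives $\mathbb E\,\Gamma(w^*,t)\le72\gamma$.

For the supremum over $t$, let $\mathfrak m^*(x)=\sup_{h>0}\mathfrak m([x-h,x+h])/(2h)$. By Lemma 6, example $i$ contributes at most $\min\{1,36\beta\,\mathfrak m^*(\xi_i)\}$ at every scale. The Hardy–Littlewood inequality states that $\{\mathfrak m^*>a\}$ has Lebesgue measure at most $3\mathfrak m(\mathbb R)/a$. Hence $\mathbb P[36\beta\,\mathfrak m^*(\xi_i)>a]\le216\gamma/(na)$, and
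$$\mathbb E\,\Gamma\le n\int_0^1\min\Big\{1,\frac{216\gamma}{na}\Big\}\,da\le216\gamma\big(1+\log_+(n/\gamma)\big).\qquad∎$$

### A.2 Proof of Theorem 2

Let $\Gamma_1(w,t)\ge\Gamma(w,t)$ be obtained by replacing $\phi'$ with $1$. We may intersect $\mathcal W$ with the ball of radius $G/\mu$ about the origin, which contains $w^*$.

**A fixed point and scale.** Fix $w\in\mathcal W$ and $t>0$. Let $I_k$ be the indicator of $z_{(k+1)}-z_{(k)}\le2t$, and put $\lambda=2n\rho t$. For every set $\mathcal K\subseteq\{1,\dots,n-1\}$,
$$\mathbb P[I_k=1\text{ for all }k\in\mathcal K]\le\lambda^{|\mathcal K|}. \tag{3}$$

To see this, take a union bound over the examples $i_k$ that occupy the ranks $k+1$, for $k\in\mathcal K$. There are at most $n^{|\mathcal K|}$ choices. Reveal all other scores, and then reveal the $z_{i_k}$ in increasing order of $k$. On the event in question, $z_{i_k}$ lies at most $2t$ above the $k$-th smallest score already revealed, and not below it. This has conditional probability at most $2\rho t$, which proves (3).

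Let $X=\sum_k\min\{1,\beta\Delta_k/t\}I_k$, and let $Y$ be the largest number of scores in a closed interval of length $2t$. If $k_i^-\le k<k_i^+$, then $I_k=1$ and $|z_i-z_{(k)}|\le t$. Subadditivity of $\min\{1,\cdot\}$ therefore gives $\Gamma_1(w,t)\le XY$.

Expanding the product, and using (3) and $e^x-1\le2x$ on $[0,1]$, we obtain
$$\mathbb Ee^X\le\prod_k(1+2\lambda\beta\Delta_k/t)\le e^{4\gamma}.$$
Summing over the leftmost example of the interval gives $\mathbb Ee^Y\le en\,e^{2\lambda}$. Thus, with probability at least $1-2e^{-a}$, we have $X\le4\gamma+a$ and $Y\le2\lambda+1+\log n+a$. Since also $X\le\beta\sigma_n/t$,
$$\Gamma_1(w,t)\le4\gamma+(1+\log n+a)(4\gamma+a). \tag{4}$$

**All points and scales.** Let $t_0=1/(4en^2\rho)$. For $\tau\ge t_0$, the set $\mathcal W$ contains a $(\tau/G)$-net of size at most $(1+2\beta/\tau)^d\le(1+8en^2\gamma)^d$. There are three cases.

- If $t\ge n\beta$, then $\Gamma_1(w,t)\le1$.
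- If $t_0\le t<n\beta$, choose $\tau=2^jt_0\in[t,2t)$ and a net point $w'$ within $\tau/G$ of $w$. Each rank interval at $(w,t)$ lies inside the corresponding interval at $(w',3\tau)$. Hence $\Gamma_1(w,t)\le6\Gamma_1(w',3\tau)$, and (4) applies.
- If $t<t_0$, only examples with another score within $t$ contribute. Hence $\Gamma_1(w,t)$ is at most twice the number of consecutive gaps of length at most $4t_0$ at the nearest point of the $(t_0/G)$-net. By (3), there are $j$ or more such gaps with probability at most $(4n^2\rho t_0)^j=e^{-j}$.

A union bound over the nets and the $O(\log(2+n+\gamma))$ scales, with $a$ and $j$ of order $D$, completes the proof. ∎

### A.3 Proof of Proposition 3

Optimality gives $w^*=-G\lambda/\mu$. Here $\lambda$ maximizes $\langle\cdot,z\rangle$ over the convex hull of the permutations of $\sigma$, and $z_i=\xi_i-\beta\lambda_i$.

At the scale $t=1/\rho+\beta\sigma_n$, all scores are within $t$ of one another. Hence $\Gamma\ge n\beta(\sigma_n-\sigma_1)/t=\gamma_0/(1+\gamma/n)$.

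If $w^*$ minimizes one of the reweighted objectives, then $\lambda$ is a permutation of $\sigma$. Now $\lambda_i<\lambda_j$ implies $z_i\le z_j$, that is, $\xi_j-\xi_i\ge\beta(\lambda_j-\lambda_i)$. So $\xi_{(k+1)}-\xi_{(k)}\ge\beta\Delta_k$ for every $k$. Removing these mandatory gaps is a volume-preserving translation of the order statistics. The event therefore has probability $(1-\rho\beta(\sigma_n-\sigma_1))_+^n\le e^{-\gamma_0}$. ∎

## B Windows and Bias Control

Throughout Appendices B and C.1, we assume $F(\bar w)-F(w^*)\le\bar\varepsilon$. We use the identities $t^2/\beta=\mu R^2=2\bar\varepsilon$ and $Gt/\beta=\mu R$.

### B.1 The Decomposition

**Lemma 7.** *The identity (2) holds on $B$, with weights $a_i\ge0$ satisfying*
$$\sum_ia_i+\sum_b\sum_{k\in C_b}\Delta_k(e_b-k)=1.$$
*It can be computed in $O(n\log n)$ operations, and $\hat\Gamma\le1+42\Gamma$.*

*Proof.* Start from
$$\sum_k\sigma_k\ell_{(k)}=\sigma_1\sum_i\ell_i+\sum_{k<n}\Delta_k\mathrm{Top}_{n-k}(\ell).$$
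If $k$ is not open, then $\mathrm{Top}_{n-k}(\ell)=\sum_{i>k}\ell_i$ on $B$.

Now let $k\in C_b$, so that $k,k+1\in W_b$. An example above the window has $z_i>z_k+2t$, so it outranks examples $1,\dots,k$ throughout $B$. Likewise, an example below the window is outranked by examples $k+1,\dots,n$. Hence
$$\mathrm{Top}_{n-k}(\ell)=\sum_{i>e_b}\ell_i+\mathrm{Top}_{e_b-k}\big((\ell_i)_{i\in W_b}\big).$$
Collecting the linear terms by prefix sums defines $a$. Each substitution preserves the total weight.

For the last claim, let $i\in W_b$ and $k\in C_b$. Both $z_k$ and $z_{k+1}$ are within $5t$ of $z_i$. Passing from $\bar w$ to $w^*$ moves every score and every order statistic by at most $t$. So $k_i^-\le k<k_i^+$ at $(w^*,7t)$.

Also $r_i(w^*)+7t\ge(b+4)t$, and therefore $c_b\le\omega_i(w^*,7t)$. Each example lies in at most six windows, so $\hat\Gamma\le1+6\cdot7\,\Gamma(w^*,7t)$. ∎

### B.2 The Estimator for Light Windows

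For a window $b$, define the nondecreasing step function
$$\tau_b(u)=\sum_{k\in C_b}\Delta_k\mathbf 1\{u>1-(e_b-k)/M_b\}.$$
Given a multiset $\mathcal I$ of $l$ indices from $W_b$, sort it by score at $v$ as $i_1,\dots,i_l$, breaking ties by index. Put
$$h_{\mathcal I}(v)=\sum_{j=1}^l\lambda_j\ell_{i_j}(v),\qquad g_{\mathcal I}=\sum_{j=1}^l\lambda_j\nabla\ell_{i_j}(v),\qquad \lambda_j=M_b\int_{(j-1)/l}^{j/l}\tau_b(u)\,du.$$
The weights $\lambda_j$ are nonnegative and nondecreasing, so $h_{\mathcal I}$ is convex and $g_{\mathcal I}\in\partial h_{\mathcal I}(v)$. Moreover, $h_{W_b}=h_b$, and $\|g_{\mathcal I}\|\le GM_bc_b$ on $B$.

The estimator $\hat g(v)$ is generated as follows. It is zero if no light window has $c_b>0$.

1. Choose a light window $b$ with probability $\pi_b\propto M_bc_b$.
2. Draw $i$ uniformly from $W_b$. Draw a level $j\ge1$ with probability $2^{-j}$.
3. If $j>J$, return $g_{\{i\}}/\pi_b$.
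4. Otherwise, draw a sample $\mathcal I$ of $2^j$ independent uniform indices from $W_b$. Split it uniformly at random into halves $\mathcal I_1,\mathcal I_2$, and return
$$\frac1{\pi_b}\Big[g_{\{i\}}+2^j\Big(g_{\mathcal I}-\frac{g_{\mathcal I_1}+g_{\mathcal I_2}}2\Big)\Big].$$

**Lemma 8.** *Let $\Lambda=\mu R\hat\Gamma$. There is a convex function $\bar\Psi$, which is $\Lambda$-Lipschitz on $B$, such that for all $v\in B$,*
$$\Psi(v)-\bar\varepsilon/16\le\bar\Psi(v)\le\Psi(v),\qquad \mathbb E\hat g(v)\in\partial\bar\Psi(v),\qquad \mathbb E\|\hat g(v)\|^2\le146J\Lambda^2.$$
*The estimator makes at most $J+1$ oracle calls in expectation.*

*Proof.* Let $\bar\Psi=\sum_{b\text{ light}}\mathbb Eh_{\mathcal I}$, where $\mathcal I$ consists of $l=2^J$ independent uniform indices from $W_b$. By the definition of $\hat\Gamma$,
$$\sum_{b\text{ light}}M_bc_b\le\hat\Gamma t/\beta=\Lambda/G, \tag{5}$$
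which gives the Lipschitz bound. The level differences telescope in expectation, so $\mathbb E\hat g(v)\in\partial\bar\Psi(v)$. Each level contributes at most one call to the expected cost.

*Bias.* By the variational formula for the superquantile (Rockafellar and Uryasev, 2002),
$$h_{\mathcal I}=\sum_{k\in C_b}\Delta_k\min_{x\in\mathbb R}\Big\{(e_b-k)x+\frac{M_b}l\sum_{i\in\mathcal I}(\ell_i-x)_+\Big\}.$$
Jensen's inequality gives $\mathbb Eh_{\mathcal I}\le h_b$.

In the other direction, $h_b-h_{\mathcal I}$ is at most $M_b\sum_{k\in C_b}\Delta_k$ times the $L^1$ distance between the loss quantile functions of $W_b$ and $\mathcal I$. That distance equals the $L^1$ distance between their distribution functions. At each point, these differ by at most $1/(2\sqrt l)$ in expectation. They agree outside an interval of length $7t\phi'((b+4)t)$, because the scores lie in $[(b-3)t,(b+4)t]$.

Thus $h_b-\mathbb Eh_{\mathcal I}\le7tM_bc_b/(2\sqrt l)$. By (5), the total bias is at most $7\hat\Gamma\bar\varepsilon/\sqrt l\le\bar\varepsilon/16$.

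*Second moment.* Consider a sorted sample of size $2l'=2^j$. Let $U$ be the largest difference between the numbers of elements of the two halves in a prefix. The reflection principle gives, for integers $1\le a\le l'$,
$$\mathbb P[U\ge a]\le2\binom{2l'}{l'+a}\Big/\binom{2l'}{l'}\le2e^{-a^2/(2l')}.$$
Hence $\mathbb EU^2\le4l'$, and $Q=(U+2)/(2l')$ satisfies $\mathbb EQ^2\le4/l'$.

Consider the element of rank $k$ in $\mathcal I$. Its coefficient in each of $g_{\mathcal I}$ and $(g_{\mathcal I_1}+g_{\mathcal I_2})/2$ equals $M_b/(2l')$ times an average of $\tau_b$ over points within $Q$ of $k/(2l')$. A given jump of $\tau_b$ therefore affects the difference of coefficients for at most $4l'Q+1\le6l'Q$ ranks. It follows that
$$\Big\|g_{\mathcal I}-\frac{g_{\mathcal I_1}+g_{\mathcal I_2}}2\Big\|\le3Q\,GM_bc_b.$$
This difference has second moment at most $72\cdot2^{-j}(GM_bc_b)^2$. Conditional on $b$, the vector $\pi_b\hat g$ thus has second moment at most $2(1+72J)(GM_bc_b)^2$. Averaging over $b$ and using (5) completes the proof. ∎

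## C WSVRG Convergence Analysis

### C.1 One Run

**Lemma 9.** *The output $\hat w$ of Algorithm 2 satisfies $\mathbb EF(\hat w)-F(w^*)\le\bar\varepsilon/4$.*

*Proof.* All iterates lie in $B$. Let $P=f+H+\bar\Psi+\frac\mu2\|\cdot\|^2$, so that $F-\bar\varepsilon/16\le P\le F$ on $B$.

Let $P_s$ be $P$ with the losses in $f$ and $H$ replaced by their tangents at $x_s$. This function is convex. Since $\mathrm{Top}_j$ is monotone and the total weight is at most one,
$$P_s\le P\le P_s+\tfrac L2\|\cdot-x_s\|^2.$$
Put
$$D_s=f(\tilde w_s)-f(x_s)-\langle\nabla f(x_s),\tilde w_s-x_s\rangle,\qquad \nu_s=g_s-\nabla f(x_s).$$
Then $P_s(\tilde w_s)\le P(\tilde w_s)-D_s$. Conditionally on the past, $\mathbb E\nu_s=0$. Co-coercivity of the gradients gives $\mathbb E\|\nu_s\|^2\le2LD_s/m$.

*Inner loop.* Consider one step $v\to v^+$. Its objective is $c$-strongly convex with $c=(K+1)/\eta$. A $\zeta$-minimizer is within $\sqrt{2\zeta/c}$ of the exact minimizer. Comparing with $w^*\in B$ gives
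$$\begin{aligned}\chi_s(v^+)+\langle\hat g,v^+-w^*\rangle+\tfrac K{2\eta}\|v^+-v\|^2&+\tfrac{K+1}{2\eta}\|v^+-w^*\|^2\\ &\le\chi_s(w^*)+\tfrac K{2\eta}\|v-w^*\|^2+\zeta+2R\sqrt{2c\zeta}.\end{aligned}$$
The last two terms total at most $\bar\varepsilon/32$. By Lemma 8,
$$\mathbb E[\bar\Psi(v^+)-\bar\Psi(w^*)]\le\mathbb E\big[\langle\hat g,v^+-w^*\rangle+(\Lambda+\|\hat g\|)\|v^+-v\|\big].$$
Young's inequality and the identity $\eta\Lambda^2=2\theta\hat\Gamma^2\bar\varepsilon$ give
$$\mathbb E\big[(\Lambda+\|\hat g\|)\|v^+-v\|-\tfrac K{2\eta}\|v^+-v\|^2\big]\le\frac{147J\eta\Lambda^2}K\le\frac{\bar\varepsilon}{32}.$$

Add these three inequalities, average over the $K$ steps, and apply Jensen's inequality. Let $v_s$ be the value of $v$ at the start of iteration $s$, and write
$$\delta_s=u_{s+1}-u_s,\qquad d_s=\mathbb E\big[\|u_s-w^*\|^2+\|v_s-w^*\|^2\big].$$
Up to a constant, $\chi_s+\bar\Psi=P_s+\langle\nu_s,\cdot\rangle+\frac1{2\eta}\|\cdot-u_s\|^2$. Since $\mathbb E\langle\nu_s,u_s-w^*\rangle=0$, we obtain
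$$\mathbb E\Big[P_s(u_{s+1})+\langle\nu_s,\delta_s\rangle+\frac{\|\delta_s\|^2}{2\eta}\Big]\le P(w^*)+\frac{d_s-d_{s+1}}{2\eta}+\frac{\bar\varepsilon}{16}. \tag{6}$$

*Outer loop.* Since $y_{s+1}-x_s=\theta\delta_s$, convexity of $P_s$ gives
$$P(y_{s+1})\le\theta P_s(u_{s+1})+(1-\theta-p)P(y_s)+p\big(P(\tilde w_s)-D_s\big)+\tfrac{L\theta^2}2\|\delta_s\|^2.$$
Insert (6). Because $L\theta\eta\le1/16$, the terms involving $\delta_s$ are at most $\theta\eta\|\nu_s\|^2$. The conditional expectation of this quantity is at most $D_s/(8m)\le pD_s$.

Write $Y_s=\mathbb EP(y_s)-P(w^*)$ and $Z_s=\mathbb EP(\tilde w_s)-P(w^*)$. Together with the checkpoint rule, we have
$$\begin{aligned}Y_{s+1}&\le(1-\theta-p)Y_s+pZ_s+\tfrac\mu2(d_s-d_{s+1})+\theta\bar\varepsilon/16,\\ Z_{s+1}&=(p+\theta/2)Y_s+(1-p-\theta/2)Z_s.\end{aligned}$$
Their sum $\Phi_s=Y_s+Z_s$ satisfies
$$\Phi_{s+1}\le(1-\theta/2)\Phi_s+\tfrac\mu2(d_s-d_{s+1})+\theta\bar\varepsilon/16. \tag{7}$$

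Now $\Phi_0-\Phi_T\le2(\bar\varepsilon+\bar\varepsilon/16)$ and $\frac\mu2d_0\le2\bar\varepsilon$. Summing (7) yields
$$\mathbb EP(\hat w)-P(w^*)\le\frac1{2T}\sum_{s<T}\Phi_s\le\frac{5\bar\varepsilon}{\theta T}+\frac{\bar\varepsilon}{16}\le\frac{3\bar\varepsilon}{16}.$$
Replacing $P$ by $F$ costs at most $\bar\varepsilon/16$. ∎

### C.2 Proof of Theorem 4

**Oracle calls.** The expected number of calls in one run is at most the computable budget
$$n\big(1+(p+\theta/2)T\big)+T\big(2m+\hat\Gamma+K(J+1)\big). \tag{8}$$
This is $O(n+\sqrt{n\kappa}+\hat\Gamma\sqrt\kappa+J^2\hat\Gamma^2)$. At a valid checkpoint, Lemma 7 bounds it by $O(N+\sqrt{N\kappa})$. Evaluating $F$ at an output takes $n$ further calls.

**Success probability.** By Markov's inequality, a run is abandoned with probability at most $1/4$. By Lemma 9, its unrestricted version has suboptimality above $\bar\varepsilon/2$ with probability at most $1/2$. Each run therefore succeeds with probability at least $1/4$, and all runs in a stage fail with probability at most $\delta/S$.

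The initial checkpoint is valid. By induction, with probability at least $1-\delta$, every checkpoint is valid and the final suboptimality is at most $\beta2^{-S-1}\le\varepsilon$. On this event, multiplying the cost of a run by the number of runs gives the oracle bound.

**Arithmetic.** We count an evaluation of $\phi$ or $\phi'$ as one operation. Outside the minimizations in Step 4, the algorithm performs $O(d+\log N)$ operations per unit of the budget (8).

Each minimization involves an isotropic quadratic plus a function of at most $\hat\Gamma$ affine forms, over the ball $B$. Its solution lies in the affine subspace through $\bar w$ spanned by the gradients of those forms and the direction to the center of the quadratic. Indeed, projecting onto this subspace preserves feasibility and does not increase the objective. The subspace has dimension $d'\le\min\{d,\hat\Gamma+1\}$, and an orthonormal basis costs $O(\hat\Gamma^2d)$ operations.

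The variation of the objective on $B$, divided by $\zeta$, is polynomial in $\kappa$, $\hat\Gamma$ and $\beta/\varepsilon$. The ellipsoid method (Nesterov, 2018, Sec. 3.2) therefore needs $\tilde O(d'^2)$ iterations, each costing $\tilde O(\hat\Gamma d')$ operations. One minimization costs $\tilde O(\hat\Gamma^3d)$.

A run has $TK=\tilde O(\sqrt\kappa+\hat\Gamma^2)$ minimizations. Their total cost is $\tilde O(d\hat\Gamma^3(\sqrt\kappa+\hat\Gamma^2))$, which is $\tilde O(d(N'+\sqrt{N'\kappa}))$. ∎
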